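# Learning nested rectangles with limited storage: the price of a third class

Claude

*Autonomous unpublished manuscript*

**Abstract.** When training examples belong to two classes, a smallest set of nested hyperrectangles that classifies them can be learned with one pass per rectangle and almost no storage. We ask what a learner with limited storage loses when there are $k\ge 3$ classes. The answer is a factor of exactly $k/2$ in the size of the generalization. If $R$ rectangles suffice for $n$ examples in $d$ dimensions, a simple algorithm finds at most $kR/2$ rectangles in $kR+1$ passes, storing $O(kd)$ numbers. We prove that any smaller constant factor forces the product of passes and storage up to $n/\mathrm{polylog}\,n$, even when $d$ and $R$ are polylogarithmic in $n$. For the exact minimum, the product is $\Omega((k-1)^R)$ already in a fixed dimension, so trying every sequence of class labels is essentially optimal. The lower bounds are unconditional, and hold for randomized learners with unlimited processing time.

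*Keywords:* incremental learning, nested hyperrectangles, multiple classes, lower bounds

## 1. Introduction

A learner that cannot keep its training set can often compensate by reading it again. Heath, Kasif, Kosaraju, Salzberg and Sullivan (1996) quantified this exchange for concepts in the shape of nested hyperrectangles. One of their conclusions is reassuring: a learner with room for only $O(d)$ examples can construct the smallest consistent structure, using one pass for each of its $R$ rectangles. Limited memory costs some time, but it does not degrade the generalization.

Their definition of the problem allows arbitrary category labels, but their analysis assumes two classes. In that case the labels of a smallest structure alternate, so the learner has no decisions to make after the outermost one. With three classes it must decide at every layer which class to remove next, and it may discover only much later that it decided badly.

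The question we address is how compact a generalization a learner with limited storage can find when there are more than two classes. Our results are listed informally here and tabulated in Section 9.

- With $k$ classes, cycling through the labels gives at most $kR/2$ rectangles, using few passes and very little storage.
- For the exact minimum, a third class raises the cost from linear in $R$ to exponential in $R$. This happens in a fixed dimension (14 for three classes), and the base of the exponential is exactly $k-1$.
- Our main result is that $k/2$ is a sharp threshold. To improve on it by any constant, a learner making polylogarithmically many passes needs, up to polylogarithmic factors, enough memory for the whole training set.

## 2. Relevant work

Nested hyperrectangles have been used experimentally by Salzberg (1991) and others. The method of repeatedly taking the bounding box of the exceptions was analysed for two classes by Helmbold, Sloan and Warmuth (1990), and its limited memory version is Theorem 9.1 of Heath *et al.* (1996). The latter paper also proves that comparison-based learners with $O(R)$ storage need about $R$ passes when $n$ is large. We know of no published bounds on passes for three or more classes.

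Memory lower bounds are now known for other learning problems, including parities (Raz 2016, Lyu *et al.* 2023) and continual learning (Chen *et al.* 2022). Closest in spirit is the work of Kane *et al.* (2019), who showed that requiring a hypothesis from the concept class itself can make distributed learning very expensive. In our problem a consistent nested structure is always cheap to find. The expense appears only below a particular size, which we determine. Like many lower bounds since Alon *et al.* (1999), ours end in a reduction from set disjointness.

Choosing a short sequence of labels also arises in the shortest common supersequence problem (Jiang and Li 1995), in flood filling games (Clifford *et al.* 2012) and in class sequencing. For the last of these, Correa *et al.* (2007) obtained the ratio $(k+1)/2$. Our upper bound adapts the periodic strategies of that literature, and we claim little novelty for it. The hardness results there concern running time and do not bound storage.

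The main proof borrows several ideas. Using hyperplanes that contain two classes as logical gates comes from the P-completeness proof of Heath *et al.* Codes that withstand insertions, decoded window by window and analysed at many scales, appear in Guruswami *et al.* (2020). Encoding a string by its tuples, and isolating one candidate by fixing a few coordinates, are familiar from direct product decoding (Impagliazzo *et al.* 2010). We also use iterative erasure decoding (Luby *et al.* 2001).

## 3. The limited memory model

We use the model of Heath *et al.*, which descends from Munro and Paterson (1980). The examples lie on a one-way read-only tape, which the learner scans $P$ times. The generalization is written on a one-way write-only tape.

For lower bounds we let $S$ be the total number of *bits* that the learner retains between examples. The learner may compute arbitrary functions and toss coins, and it need only succeed with probability $2/3$ on each input. Our lower bounds keep the order of the examples fixed, while our algorithms work even if it changes between passes. Constants in asymptotic notation may depend on $k$, and in Section 8 on $\varepsilon$.

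In the *set disjointness* problem, Alice holds $A\subseteq\Gamma$, Bob holds $B\subseteq\Gamma$, and they must decide whether $A\cap B=\emptyset$. Any randomized protocol with error at most $1/3$ exchanges $\Omega(|\Gamma|)$ bits (Kalyanasundaram and Schnitger 1992, Razborov 1992).

**Lemma 3.1.** *Suppose each pair $A,B\subseteq\Gamma$ determines a data set, one part of which depends only on $A$ and the rest only on $B$. Suppose a correct output has at most $\theta$ rectangles if $A\cap B\neq\emptyset$, and more than $\theta$ otherwise. Then $PS+\log\theta=\Omega(|\Gamma|)$.*

*Proof.* Put Alice's part first on the tape. The players simulate the learner by handing over its memory at most $2P$ times. Each counts the rectangles completed during his or her turns. At the end Alice sends her count, truncated at $\theta+1$. □

## 4. Definition of the learning problem

A data set consists of $n$ points in $\mathbb R^d$, each with a class in $\{0,\dots,k-1\}$. A *solution* consists of a default class $c_0$ and closed axis-parallel rectangles $H_1\supseteq\dots\supseteq H_t$ with classes $c_1,\dots,c_t$. Each example must have the class of the last rectangle containing it, or class $c_0$ if there is none. A data set is *learnable* if it has a solution, and $R$ denotes the least possible $t$.

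We regard classes as letters. A word is *reduced* if adjacent letters differ, and one word *contains* another if the second is a subsequence of the first.

Given a word $c_0\cdots c_t$, let $Q_0=\mathbb R^d$. Let $Q_{i+1}$ be the smallest rectangle containing the examples in $Q_i$ whose class is not $c_i$, or the empty set if there are none. We say that the letter $c_i$ *removes* the examples in $Q_i\setminus Q_{i+1}$. Thus it removes an example exactly when, in some coordinate, that example lies strictly above or strictly below all remaining examples of classes other than $c_i$. The word is *feasible* if $Q_{t+1}=\emptyset$.

**Lemma 4.1.** *A shortest feasible word is reduced and has length $R+1$. Any word containing a feasible word is feasible.*

*Proof.* If a word is feasible, the nonempty rectangles among $Q_1,\dots,Q_t$ form a solution. Conversely, take a solution and put $H_0=\mathbb R^d$ and $H_{t+1}=\emptyset$. Every example in $H_i$ whose class is not $c_i$ lies in $H_{i+1}$. By induction $Q_i\subseteq H_i$, so the word of the solution is feasible.

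Repeating a letter has no effect. Finally, the step from $Q_i$ to $Q_{i+1}$ preserves inclusion and never enlarges a rectangle, so inserting letters does no harm. □

## 5. Limited memory algorithms

One pass computes $Q_{i+1}$ from $Q_i$, using storage for two rectangles. It remains to choose the letters.

### 5.1. *The cyclic algorithm*

For each class $c$, follow the two words $c,c+1,c+2,\dots$ and $c,c-1,c-2,\dots$, with arithmetic modulo $k$. Run these $2k$ computations side by side until one has removed every example. Then repeat that one and write out its rectangles.

Let $c_0\cdots c_R$ be a shortest feasible word, and let $\delta_i=(c_i-c_{i-1})\bmod k$. The ascending word from $c_0$ contains it within $1+\sum\delta_i$ letters. The descending word does so within $1+\sum(k-\delta_i)$ letters. The two sums total $kR$, so one is at most $kR/2$.

**Theorem 5.1.** *For a learnable data set, a solution with at most $kR/2$ rectangles can be found in at most $kR+1$ passes, storing $O(kd)$ numbers.*

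For $k=2$ this solution is minimum.

### 5.2. *Exhaustive search*

To find the minimum in general, test the reduced words in order of length. There are $k(k-1)^t$ of length $t+1$, and each takes $t+1$ passes.

**Theorem 5.2.** *For $k\ge3$ and $R\ge1$, a minimum solution can be found in $O(R(k-1)^R)$ passes, storing $O(d)$ numbers and $O(R)$ further bits.*

## 6. Programming with rectangles

From now on $k\ge3$. Both lower bounds use data sets that carry out a computation on the learner's word.

**Definition 1.** *A* program *consists of* tokens, *each with a class, and* queues, *each a finite sequence of* rules. *A rule has a class, a set of* heads *(tokens of that class) and a set of* keys *(tokens of other classes). No token occurs twice in one queue. One rule of class 0 is* final. □

Initially all tokens are present and no rule has fired. When the letter $c$ is read, each queue fires the longest initial run of its unfired rules that have class $c$ and have no key present. The heads of these rules are deleted. Their keys are not of class $c$, so the order in which the queues act is immaterial. The program *accepts* a word if the final rule fires while the word is read.

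**Lemma 6.1.** *Suppose a program has $q$ queues and its shortest accepted word has length $T^*$. Then there is a data set in dimension $q+1$ with $R=T^*+k-1$. It has one example for each token, one for each rule, and $k+2$ others. Omitting a token from the program omits its example and changes no other.*

*Proof.* Add two new tokens $z,z'$ of class 0 as heads of the final rule. The examples are the tokens, one *guard* for each rule, having the class of that rule, and one *anchor* of each class.

Each queue gets a coordinate. If the queue has $t$ rules, the guard, keys and heads of its $i$th rule have value $t+1-i$, and all other examples have value 0. In the last coordinate, class $c\ge1$ has value $2c$ and class 0 has value 3, except that $z$ has value 2 and $z'$ has value $2(k-1)$.

We claim that, up to and including the step in which the final rule fires, the remaining examples are exactly the anchors, the present tokens and the guards of unfired rules. Suppose this holds before a letter $c$, with $z$ and $z'$ still present.

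Both extreme values of the last coordinate are shared by two classes, so that coordinate removes nothing. In the coordinate of a queue, all the anchors have the minimum value 0, so examples can be removed only from above. Fired rules have left no examples. The value of an unfired rule is held by an example of class other than $c$ exactly when the rule has another class or has a key present. Hence this coordinate removes precisely the guards and remaining heads of the rules that fire. This proves the claim.

A feasible word therefore consists of an accepted word followed by at least $k$ letters, one for each anchor. Conversely, once $z$ and $z'$ are gone the last coordinate separates the classes, and $k$ letters finish the job. Now apply Lemma 4.1. □

Coinciding examples of the same class may be merged. In our reductions no example is shared between the players.

## 7. Lower bound for minimum solutions

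We first show that exhaustive search cannot be avoided. The idea is to make the data set record the learner's word in two counters, which order the words of a given length in opposite ways. No word is then at least as good as another on both counters, and a single example can obstruct one word while sparing all the rest.

**Theorem 7.1.** *Let $k\ge3$ and $d=2k(k-1)+2$. For every large $T$ there is a family of learnable data sets in dimension $d$, with $R\in\{T+k,T+k+1\}$, $n=\Theta((k-1)^R)$ and $O(R)$-bit coordinates, on which finding a minimum solution requires*
$$PS=\Omega(n)=\Omega((k-1)^R).$$

*Proof.* Put $b=k-1$. For $c\ne c'$ let $\delta^+(c,c')=(c'-c)\bmod k$ and $\delta^-(c,c')=k-\delta^+(c,c')$. Call $c_1\cdots c_t$ a *path* if it is reduced and $c_1\neq0$. With $c_0=0$, define its two values by
$$v_0^\pm=0,\qquad v_i^\pm=b\,v_{i-1}^\pm+\delta^\pm(c_{i-1},c_i).$$
Let $M_t=1+b+\dots+b^{t-1}$. Then $M_t\le v_t^\pm<M_{t+1}$ and $v_t^++v_t^-=kM_t$. Distinct paths of length $t$ have distinct values $v_t^+$, since the digits $1,\dots,b$ are distinct modulo $b$.

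*The counters.* For each sign, create tokens $x^\pm(c,v)$ of class $c$ for $0\le v<M_{T+2}$. We omit $x^\pm(0,0)$ and regard it as already deleted. For each sign and each ordered pair $c\neq c'$, put $\phi(v)=bv+\delta^\pm(c,c')$ and create a queue of rules of class $c'$, numbered $v=0,\dots,M_{T+1}-1$. Rule $v$ has key $x^\pm(c,v)$. Its heads are the tokens $x^\pm(c',v')$ with $\phi(v-1)<v'\le\phi(v)$, where for $v=0$ we take all $v'\le\phi(0)$.

Suppose a path of length $i\le T+1$ has been read, and let $i(c)\ge 0$ be the last index with $c_{i(c)}=c$. We claim that the deleted tokens $x^\pm(c,v)$ are those with $v\le v^\pm_{i(c)}$, and that there are none if $i(c)$ does not exist. This holds initially. When the next letter $c'$ is read, the queue for $(c,c')$ advances through rule $v^\pm_{i(c)}$. It thereby deletes the tokens up to $\phi(v^\pm_{i(c)})$, which is the value of a path of length $i(c)+1$. Longer paths have larger values, so the maximum comes from $c=c_i$ and equals $v^\pm_{i+1}$. The claim follows by induction.

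*The test.* Let $\Gamma$ be the set of paths of length $T$ ending in 1. These are walks from 0 to 1 in the complete graph on $k$ vertices, so $|\Gamma|=(b^T-(-1)^T)/k$.

Given $A,B\subseteq\Gamma$, Alice creates a token of class 1 for each $w\in\Gamma\setminus A$, and Bob creates one for each $w\in\Gamma\setminus B$. A token for $w$ is made a head of every rule that has $x^+(1,v^+(w)+1)$ or $x^-(1,v^-(w)+1)$ as a head. After $w'\in\Gamma$ has been read, it has been deleted exactly when $v^+(w')>v^+(w)$ or $v^-(w')>v^-(w)$. The two values have a fixed sum, so this means $w'\ne w$.

One last queue has two rules of class 0. The keys of the first are $x^+(1,M_T)$ and Alice's tokens. The second is final, and its keys are Bob's tokens.

A repeated letter or a leading 0 has no effect, so a shortest accepted word is a path. Because of the key $x^+(1,M_T)$, an accepted path of length at most $T+1$ has the form $w0$ with $w\in\Gamma$. Such a word is accepted exactly when $w\in A\cap B$. On the other hand, any path of length $T+1$ ending in 1, followed by 0, is always accepted.

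By Lemma 6.1, $R=T+k$ if the sets intersect and $R=T+k+1$ otherwise. There are $2k(k-1)+1$ queues and $\Theta(b^T)$ examples. Give Bob his tokens and Alice everything else, and apply Lemma 3.1. □

On these data sets exhaustive search has $PS=O(R^2(k-1)^R)$, so it is optimal within a factor $O(R^2)$.

## 8. Lower bound for approximate solutions

The construction above is fragile, since one extra letter passes every test. We now build data sets that withstand words nearly $k/2$ times as long as the optimum.

**Theorem 8.1.** *For every $k\ge3$ and $\varepsilon>0$ there is a constant $\kappa$ such that the following holds for infinitely many $n$. Consider the learnable data sets with at most $n$ examples, in which $d$, $R$ and all coordinates are nonnegative integers at most $(\log n)^\kappa$. Any learner that finds a solution with at most $(k/2-\varepsilon)R$ rectangles on these data sets has*
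$$PS\ge n/(\log n)^\kappa .$$

There are three difficulties. First, a long word contains many shorter ones, and Section 8.1 controls this with a code. Second, with few dimensions we cannot afford a queue for each candidate word. Section 8.2 uses *readers*, each of which checks only a small part of the information in the word. Third, a word may still represent several candidates at once, and would then pass every test of the form 'differs from $w$'. Section 8.3 separates the candidates before testing them.

After renaming $\varepsilon$, it is enough to rule out the factor $k/2-3\varepsilon$ for $0<\varepsilon<1/6$.

### 8.1. *Codewords*

**Lemma 8.1.** *There is a constant $C$ such that, for every large $\ell$, there is a list of $\ell$ reduced words of length $\ell$ with the following properties. Each begins with a letter other than 1 and ends with 1. No word of length at most $\lambda=\lceil(k/2-\varepsilon)\ell\rceil$ contains more than $C$ entries of the list.*

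*Proof.* Generate the entries independently. Starting from an imaginary letter 1, choose $\ell-2$ letters, each uniformly among the $k-1$ that differ from its predecessor. Append a letter different from both the last letter and 1, and then append 1.

Fix a word $V$ of length $\lambda$, and extend it to an infinite word in which every letter recurs. Match a random entry into it greedily. At each of the first $\ell-2$ steps, the $k-1$ possible letters next occur at distinct distances. The rank of the chosen letter by distance is uniform on $\{1,\dots,k-1\}$, independently of the past, and the match advances by at least this rank.

The mean rank is $k/2$. By Hoeffding's inequality, for large $\ell$ the word $V$ contains the entry with probability at most $e^{-a\ell}$, where $a=\varepsilon^2/(2k^2)$. The probability that some $V$ contains $C$ entries is therefore at most $k^\lambda\ell^Ce^{-aC\ell}$. This is less than 1 when $C>2k\ln k/a$ and $\ell$ is large. □

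### 8.2. *Readers*

Let $U$ be a large finite set of *variables*, let $\Sigma$ be a finite set of *values*, and let $s\ge4$ be a perfect square. List the $N=|U|^s$ tuples of $U^s$ as $z(1),\dots,z(N)$ in reflected Gray code order. In this order consecutive tuples differ in one coordinate, and tuples with a given prefix are consecutive. The following property is proved in the Appendix.

**Lemma 8.2.** *Let $f:U\to[0,1]$ and $p_j=\frac1s\sum_{i=1}^s f(z_i(j))$. Let $\mu_I$ be the mean of $p_j$ over an interval $I\subseteq\{1,\dots,N\}$. Then, with $\delta=8/\sqrt s$,*
$$\sum_{j\in I}|p_j-\mu_I|\le\delta|I|.$$

Apply Lemma 8.1 with $\ell=N|\Sigma|^s$, and name the codewords $g(j,\sigma)$ for $1\le j\le N$ and $\sigma\in\Sigma^s$.

**Definition 2.** *A* reader *is a pair $(u,a)\in U\times\Sigma$. It* accepts *a word if that word contains some concatenation $g(1,\sigma^1)\cdots g(N,\sigma^N)$ in which $\sigma^j_i=a$ whenever $z_i(j)=u$.* □

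An assignment $\psi:U\to\Sigma$ has an *encoding* of length $N\ell$, obtained by taking $\sigma^j_i=\psi(z_i(j))$ throughout. Every reader $(u,\psi(u))$ accepts it. Call a word *short* if its length is at most $(k/2-2\varepsilon)N\ell$.

A reader constrains only a tiny fraction of the codewords. However, its constraints occur at $s$ different scales, one for each coordinate of the tuples. The next lemma shows that a short word cannot make room for detours at all of them.

**Lemma 8.3.** *There are constants $s$ and $\Lambda$, independent of $U$ and $\Sigma$, with the following property. If $U$ is large and $W$ is short, then for at least half of the variables $u$, fewer than $\Lambda$ readers $(u,a)$ accept $W$.*

*Proof.* Put $\gamma=\varepsilon/k$, $m=\lceil2C/\gamma\rceil$ and $\Lambda=2m\,4^m$. Choose $s$ so that $\delta<\gamma/(4\cdot20^m)$.

Cut $W$ into segments of length $\lambda$, the last possibly shorter. Their number is at most $(1-2\gamma)N+1\le(1-\gamma)N$. Write this number as $N-H$, so that $H\ge\gamma N$. We call $h=1,\dots,H$ the *levels*, and put
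$$F_h=\{(j,\sigma):\ \text{segment number } j-h \text{ contains } g(j,\sigma)\}.$$

For each accepting reader $\rho$, fix a suitable concatenation and an embedding of it in $W$. Let $t_j$ be the number of the segment in which its $j$th codeword ends. The quantity $j-t_j$ is at most 0 for $j=1$, is at least $H$ for $j=N$, and rises by at most 1 at each step. Let $j_\rho(h)$ be the first $j$ at which it equals $h$. At that step $t_{j-1}=t_j$, so the whole codeword lies in segment $j-h$, and $(j,\sigma^j)\in F_h$. The function $j_\rho$ is strictly increasing.

By Lemma 8.1, $\sum_h|F_h|\le CN$. Hence at least $\gamma N/2$ levels have $|F_h|\le m$. We call these levels *light*.

Call a variable *rich* if at least $\Lambda$ of its readers accept, and suppose that more than half of the variables are rich. Let $\mathcal R_0$ be the set of accepting readers of rich variables. For $\mathcal R\subseteq\mathcal R_0$, let $f(u)$ be the fraction of the accepting readers of $u$ that lie in $\mathcal R$, with $f(u)=0$ if $u$ is not rich. Write $p_j(\mathcal R)$ and $\mu_I(\mathcal R)$ for the corresponding quantities of Lemma 8.2. Both are additive in $\mathcal R$.

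We prove the following statement by induction on $\nu=1,\dots,m$.

> Let $I$ be an interval and suppose $\mu_I(\mathcal R)\ge\alpha\ge4^\nu m/\Lambda$. Let $\mathcal H$ be a set of light levels such that, for each $h\in\mathcal H$, the set $J_h=\{j_\rho(h):\rho\in\mathcal R\}$ lies in $I$ and has at most $\nu$ elements. Then $|\mathcal H|\le20^\nu\delta|I|/\alpha$.

*Base case.* Suppose $J_h=\{j\}$. If $(z_i(j),a)\in\mathcal R$, then $a=\sigma_i$ for one of the at most $m$ pairs $(j,\sigma)\in F_h$. Thus $f(z_i(j))\le m/\Lambda$ for every $i$, and $p_j(\mathcal R)\le\alpha/2$. Different such levels have different $j$. By Lemma 8.2 there are at most $2\delta|I|/\alpha$ of them.

*Induction step.* Let $\nu\ge2$. The levels with $|J_h|=1$ are bounded as in the base case. For the others, let $j^-(h)<j^+(h)$ be the least and greatest elements of $J_h$. Both are strictly increasing in $h$.

Divide these levels into groups as follows. To form group $e$, take the first unused level $h$, put $\tau_e=j^+(h)$, and collect all unused levels $h'$ with $j^-(h')<\tau_e$. Every level of the group satisfies
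$$j^-(h')<\tau_e\le j^+(h').$$
Let $I_e\subseteq I$ be the smallest interval containing the sets $J_{h'}$ of the group. The group has at most $|I_e|$ levels. Moreover $I_e\subseteq[\tau_{e-1},\tau_{e+1})$, where missing endpoints are infinite, so no position lies in more than two of the intervals $I_e$.

If $\mu_{I_e}(\mathcal R)<\alpha/2$, then
$$\sum_{j\in I_e}|p_j(\mathcal R)-\mu_I(\mathcal R)|\ge\alpha|I_e|/2.$$
By Lemma 8.2, such groups contain at most $4\delta|I|/\alpha$ levels in all.

Now consider a group with $\mu_{I_e}(\mathcal R)\ge\alpha/2$. For each $\rho\in\mathcal R$, the levels of the group with $j_\rho(h)<\tau_e$ form an initial segment, of length $y(\rho)$ say. Let $y^*$ be a median of $y$ under the weights $\mu_{I_e}$. The two sets
$$\mathcal R^+=\{\rho\in\mathcal R:y(\rho)\ge y^*\},\qquad \mathcal R^-=\{\rho\in\mathcal R:y(\rho)\le y^*\}$$
each have weight at least $\alpha/4$. On the first $y^*$ levels of the group, no reader of $\mathcal R^+$ uses $j^+(h)$. On the remaining levels, no reader of $\mathcal R^-$ uses $j^-(h)$.

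The induction hypothesis therefore applies to both parts, with parameters $\nu-1$, $\alpha/4$ and $I_e$. So the group has at most $8\cdot20^{\nu-1}\delta|I_e|/\alpha$ levels. Adding the three contributions gives
$$|\mathcal H|\le(2+4+16\cdot20^{\nu-1})\,\delta|I|/\alpha\le20^\nu\delta|I|/\alpha,$$
which completes the induction.

Finally take $\nu=m$, $\mathcal R=\mathcal R_0$, $I=\{1,\dots,N\}$ and $\alpha=1/2$. Here $\mu_I(\mathcal R_0)$ is the fraction of rich variables. We obtain $\gamma N/2\le2\cdot20^m\delta N$, contrary to the choice of $s$. □

### 8.3. *Isolating one candidate*

We need a standard fact about sparse parity checks, which follows from the expansion of random regular bipartite graphs (Sipser and Spielman 1996). There are constants $\eta>0$ and $\Delta$ such that, for infinitely many $D$, there is a family of at most $D/2$ nonempty subsets of $[D]=\{1,\dots,D\}$, called *checks*, with two properties:

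- Each check has at most $\Delta$ elements.
- Every nonempty set of at most $\eta D$ indices meets some check in exactly one element.

Let $\Gamma\subseteq\{0,1\}^D$ consist of the strings with even parity on every check. Then $2^{D/2}\le|\Gamma|\le2^D$.

Choose a constant $r$ such that $r$ independent trials, each with success probability $\eta$, give at least $\Lambda$ successes with probability greater than $1/2$. We use the readers for $U=[D]^r$ and $\Sigma=\{0,1\}^r$. This is not circular, because $\Lambda$ does not depend on $U$ or $\Sigma$. A string $x\in\Gamma$ assigns to a tuple $u$ the value $x_u=(x_{u_1},\dots,x_{u_r})$, and so has an encoding.

Given $A,B\subseteq\Gamma$, we define a circuit of AND and OR gates whose inputs say which readers accept. For $u\in[D]^r$, let $L(u,a)$ be the input for reader $(u,a)$. For $u\in[D]^i$ and $a\in\{0,1\}^i$ with $0\le i<r$, put
$$L(u,a)=\bigwedge_{v\in[D]}\big(L(uv,a0)\vee L(uv,a1)\big).$$

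For each such pair $(u,a)$, start with $Y^0(v,b)=L(uv,ab)$ for $v\in[D]$ and $b\in\{0,1\}$. Then repeatedly discard the bit values that some check rules out:
$$Y^{t+1}(v,b)=Y^t(v,b)\wedge\bigwedge_{K\ni v}\ \bigvee_{y}\ \bigwedge_{v'\in K}Y^t(v',y_{v'}).$$
Here $K$ ranges over checks, and $y$ ranges over assignments to $K$ of even parity with $y_v=b$. The $2D$ truth values can only decrease, so $Y=Y^{2D}$ is a fixed point. For $x\in\Gamma$ let $Z_x=\bigvee_vY(v,1-x_v)$, and put
$$G(u,a)=\bigwedge_v\big(Y(v,0)\vee Y(v,1)\big)\ \wedge\bigwedge_{x\in\Gamma\setminus A}Z_x\ \wedge\bigwedge_{x\in\Gamma\setminus B}Z_x .$$
The output of the circuit is $\bigwedge_u\bigvee_aG(u,a)$, where $u$ ranges over all tuples of length less than $r$.

**Lemma 8.4.** *If $x\in A\cap B$, the output is true on the encoding of $x$. If the output is true on a short word, then $A\cap B\neq\emptyset$. If all readers accept, the output is true.*

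*Proof.* On the encoding of $x$, the gate $L(u,x_u)$ is true for tuples $u$ of every length. For the pair $(u,x_u)$, each $Y^t(v,x_v)$ stays true, because $x$ satisfies the checks. Hence $Z_{x'}$ is true for every $x'\neq x$, which gives the first assertion. If all readers accept, the bits of every member of $\Gamma$ survive in the same way. Since $|\Gamma|\ge2$, every $Z_x$ is then true, which gives the third assertion.

Now let the word be short. Call $v$ *ambiguous* for $(u,a)$ if $L(uv,a0)$ and $L(uv,a1)$ are both true. Let $\beta(u)$ count the $a$ for which $L(u,a)$ is true. Each such $a$ has a true extension for every $v$, so $\beta(uv)\ge\beta(u)$. The inequality is strict if $v$ is ambiguous for one of these $a$.

Suppose every $u$ of length less than $r$ had an $a$ with $L(u,a)$ true and more than $\eta D$ ambiguous indices. Choose a tuple of $U$ at random, one entry at a time. Whatever has happened so far, $\beta$ rises with probability greater than $\eta$. So $\beta\ge\Lambda$ on more than half of $U$, contradicting Lemma 8.3. Hence there is a $u$ of length less than $r$ for which every $a$ with $L(u,a)$ true has at most $\eta D$ ambiguous indices.

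If the output is true, take an $a$ with $G(u,a)$ true for this $u$. Every index has at least one surviving bit value. In particular $L(u,a)$ is true, so the set $E$ of indices with two surviving values has size at most $\eta D$.

If $E$ were nonempty, some check would meet it in a single index $v$. The other bits of that check are determined, so one of the two values at $v$ would be discarded. This is impossible at a fixed point. Thus $E$ is empty and $Y$ describes a single string $x$, which satisfies every check, again because $Y$ is a fixed point. The gate $Z_x$ is false while $G(u,a)$ is true, so $x\in A\cap B$. □

### 8.4. *Proof of Theorem 8.1*

We turn the readers and the circuit into a program. All its tokens have class 1.

*Readers.* Each reader has tokens numbered $1,\dots,N$. For each $j$ and each $\sigma$ that the reader permits at position $j$, create a queue of $\ell$ rules whose classes spell $g(j,\sigma)$. If $j>1$, the first rule has token $j-1$ as its key. The last rule has token $j$ as its head, and there are no other keys or heads. Codewords are reduced, so the rules of such a queue fire at different steps. Hence token $N$ is deleted exactly when the reader accepts the word read so far.

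*Gates.* In each $G(u,a)$, use separate AND gates for $\Gamma\setminus A$ and $\Gamma\setminus B$, each with its own copies of the gates $Z_x$. Insert gates with one input so that AND gates read only inputs and OR gates, OR gates read only AND gates, and the output is an OR gate. The gates $Z_x$ need no such insertions.

Each OR gate becomes a token. Each AND gate becomes a queue of two rules. The first has class 2, and its keys are the inputs of the gate. The second has class 1, and its heads are the OR gates that the gate feeds. One more queue holds the final rule, whose key is the output token.

A token is deleted while $W$ is read only if its gate is true on $W$. Conversely, the circuit has depth $O(D)$. So if the output is true on $W$, the program accepts $W$ followed by $O(D)$ copies of the two letters $2,1$ and then the letter 0.

*Sizes.* The gates $Z_x$ are the only exponentially numerous ones. They are OR gates, so they cost examples but no dimensions. Everything else, including $N$ and $\ell$, is polynomial in $D$. Lemma 6.1 therefore gives data sets whose dimension and coordinates are at most $D^{O(1)}$.

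Let $n$ be the number of examples when $A=B=\emptyset$, which is the largest case. Then $|\Gamma|\le n\le|\Gamma|D^{O(1)}$, so $D=\Theta(\log n)$. Every reader accepts the cyclic word of length $kN\ell$. By Lemma 8.4, all the data sets are thus learnable, with $R\le D^{O(1)}$.

*The gap.* Let $\theta=\lfloor(k/2-2\varepsilon)N\ell\rfloor$. If $A\cap B=\emptyset$, no short word is accepted, and so $R>\theta$. If $A\cap B\neq\emptyset$, then $R\le N\ell+O(D)$. Since $N\ell\ge D^2$, in this case $(k/2-3\varepsilon)R\le\theta$ for large $D$.

Give Bob his copies of the tokens $Z_x$, and give Alice everything else. Lemma 3.1 yields
$$PS=\Omega(|\Gamma|)\ge n/(\log n)^{O(1)}.\qquad\square$$

## 9. Conclusions

Table 1 collects the bounds for $k\ge3$ classes. With two classes, a learner with very little memory finds as compact a nested structure as any learner can. With $k$ classes and few passes it gives up a factor of $k/2$, and in the worst case additional memory improves this factor only when it approaches the size of the training set. For three classes, a structure 50% larger than the minimum is cheap, while one 49% larger is not.

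**Table 1.** Bounds for $k\ge3$ classes.

| Rectangles allowed | Upper bound | Lower bound |
|---|---|---|
| $R$ | $O(R(k-1)^R)$ passes, $O(d)$ numbers and $O(R)$ bits | $PS=\Omega((k-1)^R)$, with $d=2k(k-1)+2$ |
| $(k/2-\varepsilon)R$ | one pass, storing all examples | $PS\ge n/\mathrm{polylog}\,n$, with $d,R\le\mathrm{polylog}\,n$ |
| $kR/2$ | $kR+1$ passes, $O(kd)$ numbers | — |

Several problems remain open. Theorem 8.1 lets the dimension grow polylogarithmically, and our exponent $\kappa$ is very large. We do not know whether, in every fixed dimension, the factor $k/2$ can be improved with storage and passes polynomial in $R$. Nor do we know the least dimension in which the exact minimum requires exponentially many passes. In particular, the case of three classes in the plane is unresolved.

## References

Alon, N., Matias, Y. and Szegedy, M. (1999) The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, **58**(1), 137–147.

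Chen, X., Papadimitriou, C. and Peng, B. (2022) Memory bounds for continual learning. arXiv:2204.10830.

Clifford, R., Jalsenius, M., Montanaro, A. and Sach, B. (2012) The complexity of flood filling games. *Theory of Computing Systems*, **50**(1), 72–92.

Correa, J. R., Fiorini, S. and Stier-Moses, N. E. (2007) A note on the precedence-constrained class sequencing problem. *Discrete Applied Mathematics*, **155**(3), 257–259.

Guruswami, V., Haeupler, B. and Shahrasbi, A. (2020) Optimally resilient codes for list-decoding from insertions and deletions. In *Proceedings of the ACM Symposium on Theory of Computing*. arXiv:1909.10683.

Heath, D., Kasif, S., Kosaraju, R., Salzberg, S. and Sullivan, G. (1996) Learning nested concept classes with limited storage. *Journal of Experimental & Theoretical Artificial Intelligence*, **8**(2), 129–147.

Helmbold, D., Sloan, R. and Warmuth, M. K. (1990) Learning nested differences of intersection-closed concept classes. *Machine Learning*, **5**, 165–196.

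Impagliazzo, R., Jaiswal, R., Kabanets, V. and Wigderson, A. (2010) Uniform direct product theorems: simplified, optimized, and derandomized. *SIAM Journal on Computing*, **39**(4), 1637–1665.

Jiang, T. and Li, M. (1995) On the approximation of shortest common supersequences and longest common subsequences. *SIAM Journal on Computing*, **24**(5), 1122–1139.

Kalyanasundaram, B. and Schnitger, G. (1992) The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, **5**(4), 545–557.

Kane, D., Livni, R., Moran, S. and Yehudayoff, A. (2019) On communication complexity of classification problems. In *Proceedings of the Conference on Learning Theory*.

Luby, M., Mitzenmacher, M., Shokrollahi, M. A. and Spielman, D. (2001) Efficient erasure correcting codes. *IEEE Transactions on Information Theory*, **47**(2), 569–584.

Lyu, X., Tal, A., Wu, H. and Yang, J. (2023) Tight time-space lower bounds for constant-pass learning. arXiv:2310.08070.

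Munro, J. I. and Paterson, M. S. (1980) Selection and sorting with limited storage. *Theoretical Computer Science*, **12**(3), 315–323.

Raz, R. (2016) Fast learning requires good memory: a time-space lower bound for parity learning. arXiv:1602.05161.

Razborov, A. A. (1992) On the distributional complexity of disjointness. *Theoretical Computer Science*, **106**(2), 385–390.

Salzberg, S. (1991) A nearest hyperrectangle learning method. *Machine Learning*, **6**, 251–276.

Sipser, M. and Spielman, D. (1996) Expander codes. *IEEE Transactions on Information Theory*, **42**(6), 1710–1722.

## Appendix: Averages along the Gray code

The reflected order is defined recursively. For successive values of the first coordinate, the list of the remaining coordinates is traversed alternately forwards and backwards. On any interval, the leading coordinates hardly change and the trailing ones are nearly uniform. The proof below makes this precise.

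*Proof of Lemma 8.2.* Put $w=\sqrt s$ and $b=|U|\ge2$. It is enough to find a number $c$ such that the mean of $|p_j-c|$ over $I$ is at most $4/w$, since then $|\mu_I-c|\le4/w$ as well.

Consecutive values $p_j$ differ by at most $1/s$. If $|I|\le w$, we may therefore take $c$ to be the first value on $I$.

Otherwise choose $t\ge0$ with $wb^t\le|I|<wb^{t+1}$. Since $|I|\le b^s$ and $w\ge2$, we have $t\le s-1$. A *$t$-block* is a run of $b^t$ positions sharing their first $s-t$ coordinates.

The interval $I$ crosses at most $w$ boundaries between $(t+1)$-blocks. So the contribution of the first $s-t-1$ coordinates to $p_j$ stays within $w/s=1/w$ of its initial value $c_0$. The next coordinate contributes at most $1/s$. On a complete $t$-block the last $t$ coordinates are independent and uniform. Their contribution has mean $t\bar f/s$, where $\bar f$ is the mean of $f$, and standard deviation at most $\sqrt t/(2s)\le1/(2w)$.

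Take $c=c_0+t\bar f/s$, which lies in $[0,1]$. On each complete $t$-block inside $I$, the mean of $|p_j-c|$ is at most
$$\frac1w+\frac1{w^2}+\frac1{2w}\le\frac2w .$$
At most $2b^t\le2|I|/w$ positions of $I$ lie outside such blocks, and each contributes at most 1. The mean over $I$ is thus at most $4/w$. □
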